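\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}

\title{Dualization in $d$-Distributive and Semidistributive Lattices Given by Their Irreducibles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babin and Kuznetsov showed that monotone Boolean functions on a finite lattice given by its $n$ irreducible elements cannot be dualized in output polynomial time unless P = NP, and that subexponential time suffices for distributive lattices. Elbassioni later solved the distributive case in quasi-polynomial time. We locate the border between these cases in Huhn's hierarchy of $d$-distributive lattices, whose first level is distributivity. For $d=2$ dualization is possible in output quasi-polynomial time. For $d\geq 3$ testing duality is coNP-complete, even if the lattice is also semidistributive. For each fixed $d\geq3$, and for all join- or meet-semidistributive lattices, we test duality of antichains of total size $N$ in time $2^{O(\sqrt n\log n\log N)}$. The power of $n$ in this exponent is optimal under the Exponential Time Hypothesis. The quasi-polynomial algorithm also applies to finite lattices of torsion classes given by their irreducibles, and to the weak order on permutations.
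\end{abstract}

\section{Introduction}

To dualize a monotone Boolean function on a finite lattice is to list its maximal zeros when its minimal ones are known. Babin and Kuznetsov~\cite{bk} studied this task for a lattice given by its join- and meet-irreducible elements, where it is equivalent to listing the minimal hypotheses of a training context. They proved that it has no output polynomial algorithm unless P = NP. For distributive lattices they obtained the time bound $2^{O(n^{0.67}\log^3N)}$, where $n$ counts the irreducibles and $N$ counts the minimal ones and maximal zeros. They asked whether this can be made quasi-polynomial, and what happens in other classes of lattices. Elbassioni~\cite{el22} answered the first question positively. This paper is about the second.

We consider two standard weakenings of the distributive law. One is the hierarchy of $d$-distributive lattices of Huhn~\cite{huhn}, or, equivalently, of lattices with Carath\'eodory number at most $d$. Its first level consists of the distributive lattices. We show that the second level still admits dualization in time $(nN)^{O(\log N)}$, while at the third level the decision version of the problem is coNP-complete.

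The other weakening is semidistributivity. Our hard lattices are semidistributive, so this law alone does not remove the intractability found in~\cite{bk}. However, even one half of it suffices for the bound $2^{O(\sqrt n\log n\log N)}$, and so does $d$-distributivity for any fixed $d$. Thus the subexponential theorem of~\cite{bk} holds, with a smaller exponent, for much larger classes. For semidistributive lattices and for $d\ge 3$, the Exponential Time Hypothesis (ETH) excludes time $2^{o(\sqrt n)}N^{O(1)}$. We also give a condition on covers under which a join-semidistributive lattice admits quasi-polynomial dualization. It holds in all finite lattices of torsion classes, among them the Tamari lattices and the weak orders on permutations.

Section~2 fixes the notation. Section~3 contains the hardness result and Section~4 the algorithm for 2-distributive lattices. The subexponential algorithm is described in Section~5. Section~6 deals with torsion classes and permutations.

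\subsection{Related work}

For Boolean lattices Fredman and Khachiyan~\cite{fk} gave a duality test with running time $N^{o(\log N)}$, up to a factor polynomial in $n$. Elbassioni, Gajjala and Ray~\cite{egr} lowered the exponent to $O(\sqrt{\log N/\log\log N})$, which is optimal under ETH by a reduction of Kobayashi, Kurita and Wasa~\cite{kkw}. The bound of~\cite{el22} for distributive lattices is $N^{o(\log N)}\mathrm{poly}(n)$. On that class it remains better than ours; our gain is in the class of lattices covered.

Defrain and Nourine~\cite{dn} proved hardness for lattices given by implications with premises of size at most two. Such lattices need not be 2-distributive, since implications can be chained. Nourine and Vilmin~\cite{nv} used a bounded Carath\'eodory number to list, in incremental polynomial time, the maximal closed sets that avoid given \emph{pairs} of elements. We place no restriction on the minimal ones.

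Babin~\cite{ba} recently proved that it is coNP-complete to decide whether a set of implications and a context define the same closure system. Our reduction is a modification of his: the idea of attaching to every clause a chain of gates that runs through all variables is due to him. We order the gates of each chain linearly and use one gate for each literal of the clause. This yields the two lattice laws that we need, and it lowers the number of meet-irreducibles from cubic to quadratic, as the sharp ETH bound requires.

Both algorithms branch on frequent elements, following~\cite{fk,bk}. Condition (S2) in Section~4 is a lattice form of decomposition rules from~\cite{fk,el22}, and the majority vote used with it is that of the halving algorithm in learning theory~\cite{lit}.

\section{Preliminaries}

All lattices are finite and have at least two elements. We write $y\prec x$ if $x$ covers $y$, and $\cL^{\op}$ for the lattice $\cL$ with its order reversed. Let $J$ and $M$ be the sets of join- and meet-irreducible elements of $\cL$, and let $n=|J|+|M|$. Each element is the join of the members of $J$ below it and the meet of the members of $M$ above it. Except in Corollary~\ref{cor:perm}, $\cL$ is given by the context $(J,M,\leq)$, and its elements are given as concepts~\cite{gw}. Comparisons, joins and meets then take polynomial time. Any context can be reduced to this form in polynomial time.

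We denote by $\Min(b)$ the set of minimal elements of $\{x\mid x\nleq b\}$, and by $\Max(a)$ the set of maximal elements of $\{x\mid a\nleq x\}$. If $j\in\Min(b)$, then the join of all elements smaller than $j$ is below $b$. Hence $\Min(b)\subseteq J$, and similarly $\Max(a)\subseteq M$.

Throughout, $\cA,\cB\subseteq\cL$ are antichains such that
\[
a\nleq b\quad\text{for all } a\in\cA,\ b\in\cB. \tag{$*$}
\]
We put $N=|\cA|+|\cB|+2$, $\cA_q=\{a\in\cA\mid a\leq q\}$ and $\cB_p=\{b\in\cB\mid p\leq b\}$.

\begin{defn}
An element $x\in\cL$ is a \emph{witness} if $\cA_x=\cB_x=\emptyset$. The antichains $\cA$ and $\cB$ are \emph{dual} if there is no witness.
\end{defn}

If $x$ is a witness, $x\leq q$ and $\cA_q=\emptyset$, then $q$ is a witness. Likewise $p\le x$ is a witness if $\cB_p=\emptyset$. Passing from $(\cL,\cA,\cB)$ to $(\cL^{\op},\cB,\cA)$ preserves $(*)$ and the set of witnesses. Therefore each bound below for a class of lattices also holds for the class of their opposites.

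\medskip
\noindent{\bf Problem:} Duality\\
\emph{INPUT:} A lattice $\cL$ and antichains $\cA,\cB\subseteq\cL$ with property $(*)$.\\
\emph{QUESTION:} Is the set of witnesses empty?

\medskip
\noindent{\bf Problem:} Dualization\\
\emph{INPUT:} A lattice $\cL$ and an antichain $\cA\subseteq\cL$.\\
\emph{OUTPUT:} The antichain $\cB$ dual to $\cA$, that is, the maximal $x$ with $\cA_x=\emptyset$.

\medskip
When a problem is restricted to a class, the input lattice is promised to belong to it. For Dualization the parameter $N$ includes the output. The two problems are related in the usual way.

\begin{lem}\label{lem:enum}
Dualization can be solved with $|\cB|+1$ calls to a procedure that finds a witness or reports that none exists, and polynomial work per call. The calls are made for $\cL$, $\cA$ and subsets of $\cB$. If Dualization is output polynomial on a class of lattices, then Duality is polynomial on that class.
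\end{lem}

\begin{proof}
Start with an empty list in place of $\cB$. Given a witness $x$, replace it by $x\vee j$ as long as some $j\in J$ satisfies $j\nleq x$ and $\cA_{x\vee j}=\emptyset$. The result is a new member of the dual antichain. Add it to the list and repeat. For the second claim, run the dualization algorithm for as many steps as it may take when the given $\cB$ is the correct output. Accept if it stops with this output.
\end{proof}

\begin{defn}
A lattice is \emph{$d$-distributive} if it satisfies the identity
\[
x\wedge\bigvee_{i=0}^d y_i=\bigvee_{i=0}^d\Bigl(x\wedge\bigvee_{l\neq i}y_l\Bigr).
\]
It is \emph{join-semidistributive} if $x\vee y=x\vee z$ implies $x\vee y=x\vee(y\wedge z)$, \emph{meet-semidistributive} if its opposite is join-semidistributive, and \emph{semidistributive} if it is both.
\end{defn}

Modularity is not assumed. The next lemma is known~\cite{lib}; we include the short proof.

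\begin{lem}\label{lem:cara}
$\cL$ is $d$-distributive iff, whenever $j\in J$, $Y\subseteq\cL$ and $j\leq\bigvee Y$, the element $j$ is below the join of at most $d$ members of $Y$.
\end{lem}

\begin{proof}
Assume the identity. If $|Y|>d$, split $Y$ into $d+1$ nonempty parts with joins $y_0,\dots,y_d$, and put $x=j$. Being join-irreducible, $j$ equals one of the terms on the right, so one part can be dropped. Repeat until $|Y|\leq d$. Conversely, the condition shows that every $j\in J$ below the left side of the identity is below the right side. The other inequality holds in every lattice.
\end{proof}

For example, the order-convex subsets of a poset form a 2-distributive lattice, because a point of the convex hull of a set lies between two points of that set. Its opposite need not be $d$-distributive for any fixed $d$.

Let $I$ be an interval of $\cL$. The \emph{doubling} $\cL[I]$ is the set $(\cL\setminus I)\cup(I\times\{0,1\})$ with the following order, where $\pi$ is the projection to $\cL$: we have $x\leq y$ iff $\pi(x)\leq\pi(y)$ and it is not the case that $x\in I\times\{1\}$ and $y\in I\times\{0\}$. The lattices obtained from a single point by successive interval doublings are called \emph{congruence uniform}. This class contains the Boolean lattices and is closed under taking opposites. All its members are semidistributive~\cite{day,fjn}.

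\section{Dualization over 3-distributive lattices}

Consider a CNF $C_1\wedge\dots\wedge C_k$ in variables $z_1,\dots,z_v$, where $k,v\geq1$ and each clause is a list of three literals. Let $\Lambda$ be the set of all $2v$ literals, and let $r=v+3$. Adapting the clause chains of~\cite{ba}, we give the $c$-th clause $r$ \emph{gates}:
\[
T_{c,t}=\{\text{the $t$-th literal of }C_c\}\quad(1\leq t\leq3),\qquad
T_{c,3+i}=\{z_i,\neg z_i\}\quad(1\leq i\leq v).
\]
Let $\cK$ consist of all pairs $(H,h)$ with $H\subseteq\Lambda$ and $h\in\{0,\dots,r\}^k$ such that, for every $c$,
\begin{equation}\label{eq:gate}
h_c=r\quad\text{or}\quad H\cap T_{c,h_c+1}=\emptyset .
\end{equation}
One may think of $h_c$ as a pointer that can stop only at the end of its chain or in front of a gate that $H$ misses. We order $\cK$ componentwise. It has a greatest element and is closed under componentwise meets, so it is a lattice.

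\begin{lem}\label{lem:cu}
The lattice $\cK$ is congruence uniform.
\end{lem}

\begin{proof}
For $\rho\in\{0,\dots,r\}^k$ let $\cK_\rho$ consist of the pairs $(H,h)$ with $h\leq\rho$ that satisfy~\eqref{eq:gate} with $\rho_c$ in place of $r$. Then $\cK_{(0,\dots,0)}$ is Boolean and $\cK_{(r,\dots,r)}=\cK$. Let $\rho'$ arise from $\rho$ by raising $\rho_c$ from $t-1$ to $t$. It suffices to show that $\cK_{\rho'}$ is a doubling of $\cK_\rho$.

Let $e_c$ be the $c$-th unit vector. The set
\[
I=\{(H,h)\in\cK_\rho\mid h_c=t-1,\ H\cap T_{c,t}=\emptyset\}
\]
is the interval from $(\emptyset,(t-1)e_c)$ to $(\Lambda\setminus T_{c,t},\rho)$. Let $\pi\colon\cK_{\rho'}\to\cK_\rho$ replace $h_c$ by $\min(h_c,t-1)$. An element of $I$ has two preimages, a lower one with $h_c=t-1$ and an upper one with $h_c=t$. Every other element has exactly one.

Clearly $x\leq y$ implies $\pi(x)\leq\pi(y)$. If $\pi(x)\leq\pi(y)$, then $x\leq y$ fails exactly when the $c$-th pointer is $t$ in $x$ and $t-1$ in $y$. In that case the set of literals of $y$ misses $T_{c,t}$, and hence so does that of $x$. So the failure occurs exactly when $x$ is an upper and $y$ a lower preimage of an element of $I$. Thus $\cK_{\rho'}\cong\cK_\rho[I]$.
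\end{proof}

\begin{lem}\label{lem:ctx}
The context of $\cK$ can be computed in polynomial time, and $kr\leq n\leq2(2v+kr)$. The lattice $\cK^{\op}$ is 3-distributive.
\end{lem}

\begin{proof}
For $\ell\in\Lambda$ let $j_\ell$ be the least element of $\cK$ whose set contains $\ell$, and let $m_\ell=(\Lambda\setminus\{\ell\},(r,\dots,r))$. For $1\leq t\leq r$ let $j_{c,t}=(\emptyset,te_c)$, and let $m_{c,t}$ have the set $\Lambda\setminus T_{c,t}$, the $c$-th pointer $t-1$, and all other pointers $r$. Every element of $\cK$ satisfies
\[
(H,h)=\bigvee_{\ell\in H}j_\ell\vee\bigvee_{c:\,h_c>0}j_{c,h_c}
=\bigwedge_{\ell\notin H}m_\ell\wedge\bigwedge_{c:\,h_c<r}m_{c,h_c+1}.
\]
So these two lists contain $J$ and $M$, respectively. The $j_{c,t}$ belong to $J$, since the elements below each of them form a chain. We have $j_\ell\leq(H,h)$ iff $\ell\in H$, and $j_{c,t}\leq(H,h)$ iff $t\leq h_c$. This gives the context.

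Suppose $\bigwedge Y\leq m_{c,t}$. Meets are componentwise, so some member of $Y$ has $h_c\leq t-1$, and each of the at most two literals of $T_{c,t}$ is absent from some member of $Y$. The meet of these at most three members is below $m_{c,t}$. For $m_\ell$ one member suffices. Now apply Lemma~\ref{lem:cara} to $\cK^{\op}$.
\end{proof}

Put $\cA=\{j_{1,r},\dots,j_{k,r}\}$ and $\cB=\{b_1,\dots,b_v\}$, where
\[
b_i=\bigl(\Lambda\setminus\{z_i,\neg z_i\},\,(i+2,\dots,i+2)\bigr).
\]
These are antichains of $\cK$, and $(*)$ holds because $i+2<r$.

\begin{lem}\label{lem:sat}
A witness exists iff the CNF is satisfiable.
\end{lem}

\begin{proof}
$(\Leftarrow)$ Let $H$ be the set of literals that are false under a satisfying assignment. Choose $h_c\leq2$ so that the literal of $C_c$ in position $h_c+1$ is true. Then $(H,h)\in\cK$. It is above no $j_{c,r}$, and it is below no $b_i$ since $H$ meets $\{z_i,\neg z_i\}$.

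$(\Rightarrow)$ Let $(H,h)$ be a witness, so that $h_c<r$ for all $c$. Suppose that $H$ misses some pair $\{z_i,\neg z_i\}$, and take the largest such $i$. Then $H$ meets all $T_{c,t}$ with $t>3+i$, and~\eqref{eq:gate} gives $h_c\leq i+2$ for all $c$. Thus $(H,h)\leq b_i$, a contradiction. So $H$ meets every pair. By~\eqref{eq:gate} again, $h_c\leq2$ and each clause has a literal outside $H$. No two literals outside $H$ are complementary, so all of them can be made true.
\end{proof}

\begin{thm}\label{thm:hard}
Duality is coNP-complete on lattices that are both 3-distributive and congruence uniform (hence semidistributive). On this class Dualization is not output polynomial unless P = NP. Under ETH, Duality on this class cannot be solved in time $2^{o(\sqrt n)}$, even when $N\leq n$.
\end{thm}

\begin{proof}
A witness can be checked in polynomial time. Hardness follows from Lemmas~\ref{lem:cu}--\ref{lem:sat}, applied to the instance $(\cK^{\op},\cB,\cA)$. Lemma~\ref{lem:enum} transfers it to Dualization. In this instance $N=k+v+2\leq kr\leq n=O((v+k)^2)$. So an algorithm with running time $2^{o(\sqrt n)}$ would solve 3-SAT in time $2^{o(v+k)}$. This contradicts ETH by the sparsification lemma~\cite{ipz}.
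\end{proof}

\section{Dualization over 2-distributive lattices}

A \emph{minimal witness} is a minimal element of the set of witnesses. If $x$ is a minimal witness and $y<x$, then $\cA_y=\emptyset$, so $y$ lies below a member of $\cB$. We use this fact to prepare a short list of candidate upper bounds for $x$.

\begin{defn}
Sets $M_0,U\subseteq\cL$ form a \emph{separating system} for $(\cA,\cB)$ if the following conditions hold.
\begin{itemize}
\item[(S1)] If $a\in\cA$, $x\in\cL$ and $a\nleq x$, then some $m\in M_0$ satisfies $x\leq m$ and $a\nleq m$.
\item[(S2)] If $x$ is a minimal witness, $m\in M_0$ and $x\nleq m$, then there are $u\in U$ and $b\in\cB$ with $x\leq u$ and $u\wedge m\leq b$.
\end{itemize}
\end{defn}

Condition (S1) holds for $M_0=M$, and also for $M_0=\bigcup_{a\in\cA}\Max(a)$.

\subsection{Algorithm}

Algorithm~\ref{alg:halve} works in any lattice for which a separating system is known. It keeps an upper bound $q$ for a witness, initially the top element. Within a call, an element $u$ is \emph{large} if $|\cA_{q\wedge u}|>|\cA_q|/2$.

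\begin{algorithm}[ht]
\caption{Halve$(q)$}\label{alg:halve}
\begin{algorithmic}[1]
\IF{$\cA_q=\emptyset$}
  \RETURN $q$ if it is a witness, and \emph{failure} otherwise
\ENDIF
\STATE $z\Leftarrow\bigwedge\{m\in M_0\mid m\text{ is large}\}$
\IF{$z$ is a witness}
  \RETURN $z$
\ENDIF
\STATE call Halve$(q\wedge u)$ for every $u\in M_0\cup U$ that is not large
\RETURN a witness if one of these calls found one, and \emph{failure} otherwise
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:halve}
Let $M_0,U$ be a separating system. Then Algorithm~\ref{alg:halve} returns a witness iff one exists, and it makes at most $(|M_0|+|U|+1)^{1+\log_2N}$ calls.
\end{lem}

\begin{proof}
Each recursive call reduces $|\cA_q|$ by at least one half. So the depth is at most $1+\log_2N$, which gives the bound. Only witnesses are returned. We prove by induction on $|\cA_q|$ that Halve$(q)$ succeeds if there is a minimal witness $x\leq q$.

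If $\cA_q=\emptyset$, then $q$ is a witness. Suppose $\cA_q\neq\emptyset$. If some $u\in M_0\cup U$ with $x\leq u$ is not large, then Halve$(q\wedge u)$ succeeds by induction. So assume that all members of $M_0\cup U$ above $x$ are large.

Suppose that a large $m\in M_0$ is not above $x$, and take $u$ and $b$ from (S2). Then $u$ is large too. Each of $u$ and $m$ is above more than half of $\cA_q$, so some $a\in\cA_q$ satisfies $a\leq u\wedge m\leq b$. This contradicts $(*)$. Hence the large members of $M_0$ are exactly those above $x$. It follows that $x\leq z$, and (S1) gives $\cA_z=\emptyset$. So $z$ is a witness.
\end{proof}

For $j\in J$, $m\in M$ and $b\in\cB$ with $j\wedge m\leq b$ define
\[
I(j,m,b)=\{i\in J\mid i\leq b,\ (j\vee i)\wedge m\leq b\},\qquad
u(j,m,b)=j\vee\bigvee I(j,m,b).
\]

\begin{lem}\label{lem:two}
If $\cL$ is 2-distributive, then $M_0=M$ and the set $U$ of all elements $u(j,m,b)$ form a separating system.
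\end{lem}

\begin{proof}
First we show that $u(j,m,b)\wedge m\leq b$. Let $g\in J$ be below the left side. By Lemma~\ref{lem:cara}, $g$ is below the join of at most two members of $I(j,m,b)\cup\{j\}$. If $j$ is not among them, then $g\leq b$. Otherwise $g\leq j\wedge m$, or $g\leq(j\vee i)\wedge m$ for some $i\in I(j,m,b)$, and again $g\leq b$.

Now let $x$ be a minimal witness, and let $m\in M$ with $x\nleq m$. Choose $y$ with $x\wedge m\leq y\prec x$, then $b\in\cB$ with $y\leq b$, and then $j\in J$ with $j\leq x$ and $j\nleq y$. We have $x=j\vee y$ and $j\wedge m\leq x\wedge m\leq b$. Every $i\in J$ below $y$ satisfies $i\leq b$ and $(j\vee i)\wedge m\leq x\wedge m\leq b$, so it belongs to $I(j,m,b)$. Therefore $x=j\vee y\leq u(j,m,b)$, and (S2) holds.
\end{proof}

\begin{thm}\label{thm:two}
If $\cL$ or $\cL^{\op}$ is 2-distributive, then Duality and Dualization over $\cL$ can be solved in time $(nN)^{O(\log N)}$ and in space polynomial in $n$ and $N$.
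\end{thm}

\begin{proof}
When searching for a witness we may assume that $\cL$ itself is 2-distributive. The system of Lemma~\ref{lem:two} has at most $n+n^2N$ members and is computable in polynomial time. Apply Lemma~\ref{lem:halve}, exploring the calls depth first, and then Lemma~\ref{lem:enum}.
\end{proof}

By Lemma~\ref{lem:cara} the classes of $d$-distributive lattices grow with $d$, so Theorems~\ref{thm:hard} and~\ref{thm:two} cover all of them.

\begin{cor}
On $d$-distributive lattices given by their irreducibles, Duality is solvable in quasi-polynomial time for $d\leq2$ and is coNP-complete for $d\geq3$.
\end{cor}

By the equivalence in~\cite[Section~4]{bk}, minimal hypotheses can therefore be listed in output quasi-polynomial time whenever the joint context of the positive and negative examples has a concept lattice as in Theorem~\ref{thm:two}.

\section{Dualization in subexponential time}

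We now match the lower bound of Theorem~\ref{thm:hard} up to logarithmic factors in the exponent. Put $w=n$ if $\cL$ is join- or meet-semidistributive, and $w=dn$ if it is $d$-distributive for a given $d$. Let $\varepsilon=1/\lceil\sqrt w\,\rceil$.

\subsection{Algorithm}

Algorithm~\ref{alg:narrow} looks for a witness in an interval $[p,q]$, initially the whole lattice. Within a call, $m\in M$ is \emph{light} if fewer than $\varepsilon|\cA_q|$ members of $\cA_q$ fail to be below $m$. Symmetrically, $j\in J$ is \emph{light} if fewer than $\varepsilon|\cB_p|$ members of $\cB_p$ fail to be above $j$. An element of $J\cap M$ is treated separately in its two roles.

\begin{algorithm}[ht]
\caption{Narrow$(p,q)$}\label{alg:narrow}
\begin{algorithmic}[1]
\IF{$p\nleq q$ or $\cA_q=\emptyset$ or $\cB_p=\emptyset$}
  \RETURN $p$ or $q$ if one of them is a witness, and \emph{failure} otherwise
\ENDIF
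\STATE $p_0\Leftarrow\bigwedge\{m\in M\mid m\text{ is light}\}$, \quad $q_0\Leftarrow\bigvee\{j\in J\mid j\text{ is light}\}$
\STATE call Narrow$(p\vee p_0,\,q\wedge q_0)$
\STATE call Narrow$(p,\,q\wedge m)$ for every $m\in M$ that is not light
\STATE call Narrow$(p\vee j,\,q)$ for every $j\in J$ that is not light
\RETURN a witness if one of these calls found one, and \emph{failure} otherwise
\end{algorithmic}
\end{algorithm}

The assumption on $\cL$ is needed only to show that the call in line~5 makes progress.

\begin{lem}\label{lem:progress}
Let $\cL$ and $\varepsilon$ be as above. If $\cA_q$ and $\cB_p$ are nonempty, then $p_0\nleq p$ or $q\nleq q_0$.
\end{lem}

\begin{proof}
Suppose that $p_0\leq p$ and $q\leq q_0$. If $j\in J$ is below at least $\varepsilon|\cA_q|$ members of $\cA_q$, then every light $m\in M$ is above $j$, and so $j\leq p_0\leq p$. Together with the symmetric argument this gives:
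\begin{itemize}
\item[(i)] each $j\in J$ with $j\nleq p$ is below fewer than $\varepsilon|\cA_q|$ members of $\cA_q$;
\item[(ii)] each $m\in M$ with $q\nleq m$ is above fewer than $\varepsilon|\cB_p|$ members of $\cB_p$.
\end{itemize}
To every $(a,b)\in\cA_q\times\cB_p$ we assign a pair $(j,m)$. By $(*)$ we can choose $j\in\Min(b)$ with $j\leq a$, and then $m\in\Max(j)$ with $b\leq m$. Since $p\leq m$, $j\leq q$ and $j\nleq m$, statement (i) applies to $j$ and statement (ii) to $m$. Hence each $(j,m)$ is assigned fewer than $\varepsilon^2|\cA_q||\cB_p|$ times. All elements smaller than $j$ are below $b\le m$, so we also have $j\in\Min(m)$.

Let $\cL$ be meet-semidistributive, and let $(j,m)$ and $(j,m')$ be assigned pairs. Both $j\wedge m$ and $j\wedge m'$ equal the unique lower cover of $j$, and hence so does $j\wedge(m\vee m')$. Thus $j\nleq m\vee m'$, and maximality gives $m=m\vee m'=m'$. So $j$ determines $m$. If $\cL$ is join-semidistributive, then in the same way $m$ determines $j$. In both cases at most $n$ different pairs are assigned. This gives $n\varepsilon^2>1$, contrary to the choice of $\varepsilon$.

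Let $\cL$ be $d$-distributive. An assigned $j$ satisfies $j\leq q\leq q_0$, so by Lemma~\ref{lem:cara} it is below the join of at most $d$ light members of $J$. A member of $\cB_p$ that is not above $j$ fails to be above one of these. There are fewer than $d\varepsilon|\cB_p|$ such members. By (i), each $j$ is therefore used for fewer than $d\varepsilon^2|\cA_q||\cB_p|$ pairs $(a,b)$. This gives $dn\varepsilon^2>1$, again a contradiction.
\end{proof}

\begin{thm}\label{thm:sub}
Duality and Dualization can be solved in time $2^{O(\sqrt n\log n\log N)}$ on join-semidistributive and on meet-semidistributive lattices, and in time $2^{O(\sqrt{dn}\log n\log N)}$ on $d$-distributive lattices.
\end{thm}

\begin{proof}
Along a path in the recursion tree $p$ never decreases and $q$ never increases. By Lemma~\ref{lem:progress}, a call in line~5 strictly increases $|\{j\in J\mid j\leq p\}|+|\{m\in M\mid q\leq m\}|$. So a path contains at most $n$ such calls. A call in line~6 or~7 multiplies $|\cA_q||\cB_p|$ by at most $1-\varepsilon$. So a path contains at most $R=1+\lfloor2\varepsilon^{-1}\ln N\rfloor$ calls of this second kind.

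A node is determined by the calls of the second kind on the path to it, with at most $n$ choices each, and by the lengths of at most $R+1$ runs of calls of the first kind. Hence there are at most $(R+1)(n+1)^{2R+1}=2^{O(\sqrt w\log n\log N)}$ nodes. Each takes polynomial time.

For correctness, let $x\in[p,q]$ be a witness. If $\cA_q=\emptyset$ or $\cB_p=\emptyset$, then $q$ or $p$, respectively, is a witness. Otherwise, if some $m\in M$ above $x$ or some $j\in J$ below $x$ is not light, then $x$ lies in an interval from line~6 or~7. If all of them are light, then $p_0\leq x\leq q_0$, and $x$ lies in the interval from line~5. By induction on the tree, a witness is found. Lemma~\ref{lem:enum} gives the bounds for Dualization.
\end{proof}

For $N\leq n$, on semidistributive lattices and for each fixed $d\geq3$, Duality thus takes time $2^{O(\sqrt n\log^2n)}$, and under ETH it cannot be solved in time $2^{o(\sqrt n)}$.

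\section{Dualization over torsion classes and permutations}

Algorithm~\ref{alg:halve} is not confined to 2-distributive lattices. The \emph{label} $\lambda(y,x)$ of a cover $y\prec x$ is the least element of $\{z\mid z\leq x,\ z\nleq y\}$, if there is one. This set equals $\{z\mid y\vee z=x\}$. In a join-semidistributive lattice it is closed under meets, so every cover has a label.

\begin{defn}
A lattice is \emph{coherent} if every cover has a label and, for any covers $y_1\prec x_1$ and $y_2\prec x_2$ with the same label, $x_1\vee x_2$ covers or equals $y_1\vee y_2$.
\end{defn}

Let $J_0=\bigcup_{b\in\cB}\Min(b)$. For $b\in\cB$ and $j\in\Min(b)$, let $I(j,b)$ be the set of all $i\in J_0$ such that $i\leq b$ and $j$ is the only member of $\Min(b)$ below $j\vee i$. Put $u(j,b)=j\vee\bigvee I(j,b)$.

\begin{lem}\label{lem:coh}
If $\cL$ is coherent, then the set $U$ of all elements $u(j,b)$ satisfies (S2) for any $M_0$.
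\end{lem}

\begin{proof}
Fix $b$ and $j\in\Min(b)$. Call an element \emph{good} if it covers some $y\leq b$ with label $j$. The element $j$ is good. Let $i\in I(j,b)$ and $y=(j\vee i)\wedge b$, so that $i\leq y$ and $j\nleq y$. Any $z\leq j\vee i$ with $z\nleq y$ is not below $b$. It is therefore above a member of $\Min(b)$, which must be $j$. If also $z>y$, then $z=j\vee i$. So $j\vee i$ is good.

Let $x_1,x_2$ be good, with corresponding lower covers $y_1,y_2\leq b$. Then $j$ is below $x_1\vee x_2$ but not below $y_1\vee y_2$. By coherence these two elements form a cover, and its label $j'$ satisfies $j'\leq j$. Since $j'\leq x_1$ and $j'\nleq y_1$, we also have $j\leq j'$. So $x_1\vee x_2$ is good. It follows that $u(j,b)$ is good, and in particular
\begin{equation}\label{eq:good}
z\leq u(j,b)\quad\Longrightarrow\quad z\leq b\ \text{ or }\ j\leq z.
\end{equation}

Now let $x$ be a minimal witness. Each lower cover $y$ of $x$ is below some $b_y\in\cB$. Its label is not below $b_y$, because $x=y\vee\lambda(y,x)$, while all elements smaller than the label are below $y$. Thus $\lambda(y,x)\in\Min(b_y)\subseteq J_0$. The join of all these labels is below no lower cover of $x$, so it equals $x$.

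Given $m$ with $x\nleq m$, choose $y$ with $x\wedge m\leq y\prec x$. Put $b=b_y$ and $j=\lambda(y,x)$; then $j\nleq m$. Let $y'\neq y$ be another lower cover of $x$. Since $y\nleq y'$, we have $\lambda(y',x)\leq y\leq b$. A member of $\Min(b)$ below $x$ is not below $y$, so it is above $j$ and hence equal to $j$. Therefore $\lambda(y',x)\in I(j,b)$. This proves $x\leq u(j,b)$. Finally, $j\nleq m$ and~\eqref{eq:good} give $u(j,b)\wedge m\leq b$.
\end{proof}

\begin{thm}\label{thm:coh}
On coherent lattices given by their irreducibles, Duality and Dualization can be solved in time $(nN)^{O(\log N)}$.
\end{thm}

\begin{proof}
The set $\Min(b)$ consists of the minimal members of $\{j\in J\mid j\nleq b\}$. So the at most $nN$ elements $u(j,b)$ are computable in polynomial time. Take $M_0=M$ and apply Lemmas~\ref{lem:coh}, \ref{lem:halve} and~\ref{lem:enum}.
\end{proof}

A \emph{torsion class} of a finite-dimensional algebra is a class of finite-dimensional modules that contains $0$ and is closed under quotients and extensions. Torsion classes form a lattice under inclusion, in which the join is the closure of the union under extensions. A module $S$ is \emph{minimal extending} for a torsion class $\cT$ if $S\neq0$ and
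\begin{itemize}
\item[(P1)] all proper quotients of $S$ lie in $\cT$;
\item[(P2)] $E\in\cT$ for each non-split exact sequence $0\to S\to E\to X\to0$ with $X\in\cT$;
\item[(P3)] $\mathrm{Hom}(X,S)=0$ for all $X\in\cT$.
\end{itemize}
We use the following result of Barnard, Carroll and Zhu~\cite[Theorem~1.0.2 and Proposition~2.2.4]{bcz}. {\it The upper covers of $\cT$ are exactly the extension closures $\cT'$ of $\cT\cup\{S\}$ with $S$ minimal extending for $\cT$. Moreover, $S$ is a quotient of every module in $\cT'\setminus\cT$.}

\begin{prop}\label{prop:tors}
If a finite-dimensional algebra has finitely many torsion classes, then their lattice is coherent.
\end{prop}

\begin{proof}
By the quoted result, the cover $\cT\prec\cT'$ has a label, namely the least torsion class containing $S$. Let covers $\cT_1\prec\cT_1'$ and $\cT_2\prec\cT_2'$, given by modules $S_1$ and $S_2$, have the same label. Then $S_2\in\cT_1'\setminus\cT_1$ and $S_1\in\cT_2'\setminus\cT_2$. Each of these modules is thus a quotient of the other, and we may write $S=S_1=S_2$. It suffices to show that $S$ is minimal extending for $\cT=\cT_1\vee\cT_2$, because the corresponding upper cover is then $\cT_1'\vee\cT_2'$.

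Property (P1) is clear, and (P3) is preserved by extensions. For (P2) we use induction on the length of a filtration of $X$ with factors in $\cT_1\cup\cT_2$. Length one is the hypothesis. Otherwise choose $X'\subset X$ such that $X'$ and $X/X'$ have shorter filtrations, and let $E'\subset E$ be the preimage of $X'$.

If $0\to S\to E'\to X'\to0$ does not split, then $E'\in\cT$ by induction. Since $E/E'\cong X/X'\in\cT$, we get $E\in\cT$. If it splits, write $E'=S\oplus X''$ with $X''\cong X'$. The sequence $0\to S\to E/X''\to X/X'\to0$ does not split, since a retraction of $E/X''$ onto $S$ would give one of $E$. By induction $E/X''\in\cT$, and again $E\in\cT$.
\end{proof}

The Tamari lattices are of this form~\cite{th}. So is the weak order on the permutations of $\{1,\dots,k\}$, see~\cite{miz} and~\cite[Section~4]{bcz}. The weak order has exponentially many irreducibles, but it is not necessary to list them.

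\begin{cor}\label{cor:perm}
For the weak order on the permutations of $\{1,\dots,k\}$, with antichains given as lists of permutations, Duality and Dualization can be solved in time $(kN)^{O(\log N)}$.
\end{cor}

\begin{proof}
Let $\Inv(z)$ be the set of pairs $(s,t)$ such that $s<t$ and $t$ precedes $s$ in the word $z$. The weak order is inclusion of these transitive relations. Covers exchange two adjacent letters, the join corresponds to the transitive closure of the union, and reversing words reverses the order~\cite{gr}. So the lattice operations take time polynomial in $k$.

We show how to compute $\Min(b)$. Let $z\in\Min(b)$. A lower cover of $z$ arises by exchanging adjacent letters $t,s$ with $s<t$, and it is below $b$. Hence $\Inv(z)\setminus\Inv(b)=\{(s,t)\}$. Let $P$ be the set of letters $c$ with $s<c<t$ that precede this adjacent pair in $z$, and $Q$ the set of those that follow it. If $c\in P$, then $(s,c)\in\Inv(b)$. If $c\in Q$, then $(c,t)\in\Inv(b)$, and so $(s,c)\notin\Inv(b)$ by transitivity. Thus $P=\{c\mid s<c<t,\ (s,c)\in\Inv(b)\}$, and both $P$ and $Q$ depend only on $b$, $s$ and $t$. Consider the word
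\[
\sigma_{s,t}=1,\dots,s-1,\ P,\ t,\ s,\ Q,\ t+1,\dots,k,
\]
with $P$ and $Q$ written in increasing order. All its inversions are inversions of $z$, and $(s,t)$ is one of them. By minimality $z=\sigma_{s,t}$. Therefore $\Min(b)$ consists of the minimal members among the fewer than $k^2$ words $\sigma_{s,t}$ with $s<t$ and $(s,t)\notin\Inv(b)$. By reversal, $\Max(a)$ is computed in the same way.

Take $M_0=\bigcup_{a\in\cA}\Max(a)$ and the set $U$ from Lemma~\ref{lem:coh}. By Proposition~\ref{prop:tors} they form a separating system. It has at most $k^2N$ members and is computable in polynomial time, so Lemma~\ref{lem:halve} applies. For Dualization, proceed as in Lemma~\ref{lem:enum}, enlarging each witness along covers.
\end{proof}

\section{Conclusion}

For lattices given by their irreducibles, quasi-polynomial dualization extends from distributive to 2-distributive lattices, and testing duality is coNP-complete from the next level of the hierarchy on. Semidistributive lattices are hard as well. For them, as for each fixed $d\geq3$, the running time can be kept exponential in $\sqrt n$ up to logarithmic factors, and under ETH this power of $n$ cannot be lowered.

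We have not determined the best exponent for 2-distributive or for coherent lattices. Both classes contain the Boolean lattices, so under ETH an exponent $o(\sqrt{\log N/\log\log N})$ is impossible~\cite{kkw}, while ours is $O(\log N)$. We also do not know whether Theorem~\ref{thm:two} remains true when the lattice is given by an implication base, where the set $M$ may be exponentially larger than the input.

\end{document}
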